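# Near-Optimal Communication Bounds for Finding the Numerical Rank at Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a matrix has $\epsilon$-rank at most $r$, a clear spectral gap and a light tail, then its $\epsilon$-rank can be read from a random sketch of $O(r^2\log(r/\epsilon))$ bits. For the exact rank, most of the digits can be discarded by working modulo a random prime. We show that the numerical rank allows no comparable saving. Suppose that the rows are divided between two machines and that $\epsilon\le r^{-C}$, where $C$ is an absolute constant. Then every randomized protocol that finds the $\epsilon$-rank exactly must exchange $\Omega(r^2\log(1/\epsilon)/\log^4r)$ bits. This holds for any number of rounds, even if no singular value lies within a factor 20 of the tolerance. The same bound holds for the product of passes and memory in a stream of rows. For $n\times n$ matrices with $b$-bit entries and $b\ge C\log n$, we also show that approximating $|\det A|$ within a factor two takes $\Theta(n^2b)$ bits, and that finding the sign of $\det A$ takes $\Omega(n^2b/\log^7n)$ bits. Deciding whether $\det A=0$ is known to take only $O(n^2\log(nb))$ bits.

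## 1. Introduction

Algorithms that exploit low-rank structure need to know how many singular values exceed a given tolerance. When the matrix is distributed or arrives as a stream, the main cost of finding out is the amount of data that must be moved or stored.

Meier and Nakatsukasa [1] estimate this number from a two-sided sketch $YAX$ of size $O(r)\times O(r)$, where $r$ bounds the numerical rank. Their method views $A$ once, and it returns the exact numerical rank when the spectrum has a clear gap and a light tail. To resolve singular values of size $\epsilon\|A\|$, each entry of the sketch must be kept to about $\log(1/\epsilon)$ digits. The cost is therefore about $r^2\log(1/\epsilon)$ bits.

There are two reasons to hope for less. The exact rank can be computed modulo a small random prime, at a cost that is only logarithmic in the number of digits. Moreover, an algorithm that revisits $A$ could imitate iterative refinement, keeping matrices in low precision and only a few vectors in high precision. This suggests a cost closer to $r^2+r\log(1/\epsilon)$.

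In this work we prove that the dimension and the precision do multiply. Our main result, Theorem 11, shows that for $\epsilon\le r^{-C}$, two machines need
$$\Omega\!\left(\frac{r^2\log(1/\epsilon)}{\log^4r}\right)$$
bits to find the $\epsilon$-rank exactly, even when there is a clear gap. In this range the sketch of [1] is therefore optimal among all interactive protocols, up to a factor $\log^4r$ that does not depend on $\epsilon$. For example, when $\log(1/\epsilon)$ is proportional to $r$, the cost is nearly $r^3$ bits. The exact rank of the same inputs costs $O(r^2\log r)$ bits.

The key step is a lower bound for a trace. The machines hold matrices with $P+Q+UV=\lambda M$, where $\lambda$ is tiny and $M$ is Gaussian. About $\log(1/\lambda)$ different pairs of digits of $U$ and $V$ contribute to $UV$ at the scale $\lambda$. A short protocol says little about one such pair, and that pair alone keeps $\operatorname{tr}M$ uncertain. On the other hand, a few numerical ranks determine $\operatorname{tr}M$, and so does one approximate determinant. The second reduction gives the sharp bound $\Theta(n^2b)$ for approximating the modulus of a determinant with $b\ge5\log_2n$ bits per entry (Theorem 14).

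*Notation.* Singular values $\sigma_i(A)$ are listed in decreasing order. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A Gaussian matrix of variance $v$ has iid $\mathcal N(0,v)$ entries. A *$b$-bit matrix* has entries in $2^{-b}\mathbb Z\cap[-1,1]$. Mutual information, in nats, is denoted by $\mathcal I$. The letters $C$ and $c$ denote positive absolute constants that may change between uses.

### 1.1. Numerical rank and the cost of a rank estimator

**Definition 1.** The $\epsilon$-rank of $A$, written $\operatorname{rank}_\epsilon(A)$, is the number of singular values larger than $\epsilon\|A\|$.

A lower bound would be of little interest if it relied on singular values that nearly equal the tolerance. We exclude such inputs.

**Definition 2.** Let $\Gamma\ge2$. A matrix $A$ is *$(r,\epsilon,\Gamma)$-separated* if $\|A\|=1$ and, for some $k\le r$,
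$$\sigma_k(A)\ge\Gamma\epsilon,\qquad\sigma_{k+1}(A)\le\epsilon/\Gamma,\qquad\sum_{i>k}\sigma_i(A)^2\le r(\epsilon/\Gamma)^2 .$$

The goal adopted in [1] is to find any $\hat r$ with $\sigma_{\hat r+1}(A)<10\epsilon\|A\|$ and $\sigma_{\hat r}(A)>0.1\epsilon\|A\|$. For a separated matrix with $\Gamma\ge10$ this forces $\hat r=k$. Our lower bound therefore applies to that goal as well.

We use the standard model of randomized communication. Two machines hold $A_1$ and $A_2$, with $A=A_1+A_2$. They share random bits, have unlimited computing power, and may communicate for any number of rounds. The output is determined by the messages and the shared randomness, and it must be correct with probability at least $2/3$ on every valid input. The cost is the worst-case number of bits exchanged. Our lower bounds for ranks and determinants hold in the special case where $A$ is *split by rows*, so that each machine holds half of them.

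Section 2 reviews earlier work. Section 3 proves the lower bound for the trace, and Section 4 derives the main theorem. Section 5 gives the nearly matching algorithm, and Section 6 treats determinants and the smallest singular value.

## 2. Related work

### 2.1. Existing methods for numerical rank estimation

The algorithm of [1] builds on the analysis of two-sided sketches by Andoni and Nguyen [2]. Other methods combine polynomial filters with stochastic trace estimation [3, 4]. They use little memory, but their number of passes grows as the tolerance decreases.

Several lower bounds count measurements instead of bits. Swartworth and Woodruff [5] show that determining the rank takes $\Omega(r)$ matrix-vector products, and Yang [6] proves nearly optimal bounds for linear sketches of Schatten norms. These results restrict the form of the algorithm and do not address precision.

### 2.2. Related work in communication complexity

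Chu and Schnitger [7] showed that testing a $b$-bit matrix for singularity takes $\Theta(n^2b)$ bits deterministically. Randomization removes almost all of the dependence on $b$. After clearing denominators, a nonzero minor of order at most $r$ has $O(r(b+\log r))$ prime factors. A sketch modulo a random prime therefore finds an exact rank of at most $r$ with $O(r^2\log(rb))$ bits; see [8, 9] for this technique. Wang [10] recently proved randomized and quantum lower bounds for exact singularity. By the upper bound just described, no bound for that problem can be of order $n^2b$ for large $b$.

Over a finite field $\mathbb F$, the rank problem has randomized complexity $\Theta(r^2\log|\mathbb F|)$, by work of Li, Sun, Wang and Woodruff [11] and Sherstov and Storozhenko [12]. Theorem 11 can be read as a counterpart over the reals, with $1/\epsilon$ in the role of $|\mathbb F|$.

For real matrices, Zhang, Wainwright and Jordan [4] studied the number of eigenvalues above a constant threshold. They proved a randomized lower bound of $\Omega(n)$ and asked for $\Omega(n^2)$ at high accuracy. Our regime of small tolerances is different from theirs. Dagan, Kur and Shamir [13] proved a quadratic lower bound for finding an approximate null vector. Vempala, Wang and Woodruff [9] showed that solving a linear system exactly takes about $n^2b$ bits, which is also the length of the answer. We know of no earlier randomized lower bound of nearly this order for a numerical rank, an approximate determinant or the sign of a determinant.

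### 2.3. Related techniques

Several of our ingredients are borrowed. Revealing complementary parts of the two inputs and applying the chain rule is the direct-sum method of information complexity [14]. The principle that an inner product still fluctuates on a large product set underlies the Gap-Hamming lower bounds of Chakrabarti and Regev [15] and Vidick [16]. Lemma 3 uses the Hubbard–Stratonovich transformation [17], and Lemma 8 uses the classical trapezoidal approximation of the sign function [18]. Our contributions are the multiscale input distribution, its decoupling at a single pair of digits, and the reduction to numerical rank.

## 3. Short protocols leave a trace undetermined: $\operatorname{Var}(\operatorname{tr}M\mid\Pi)=\Omega(1)$

Let $m,L\ge1$ be integers. Put $\delta=1/16$, $\lambda=\delta^L$ and $d=\kappa m$, where the integer $\kappa\ge1$ is an absolute constant fixed in Theorem 6. Draw the following Gaussian matrices independently:

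- $U_0,\dots,U_L\in\mathbb R^{m\times d}$ and $V_0,\dots,V_L\in\mathbb R^{d\times m}$, of variance $1/d$;
- $M,P\in\mathbb R^{m\times m}$, of variance $1/m$.

We think of $U_l$ and $V_l$ as digits, and set
$$U=\sum_{l=0}^L\delta^lU_l,\qquad V=\sum_{l=0}^L\delta^lV_l,\qquad Q=\lambda M-P-UV. \tag{1}$$
The first machine receives $(U,P)$ and the second receives $(V,Q)$. They want to estimate $\operatorname{tr}M$, which is a standard normal variable. Let $\Pi$ be the transcript of a deterministic protocol on these inputs.

We will use the Davidson–Szarek bounds [19]. If $W$ is a $p\times k$ Gaussian matrix of variance one and $p\ge k$, then each of
$$\sigma_{\max}(W)\le\sqrt p+\sqrt k+s,\qquad\sigma_{\min}(W)\ge\sqrt p-\sqrt k-s \tag{2}$$
fails with probability at most $e^{-s^2/2}$.

### 3.1. Isolating one pair of digits

Fix $i,j\ge0$ with $i+j=L$. Write $U=U'+\delta^i\tilde U$ and $V=V'+\delta^j\tilde V$, where $U'=\sum_{l<i}\delta^lU_l$ and $V'=\sum_{l<j}\delta^lV_l$. Expanding $UV$ gives
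$$M=\tilde P+\tilde Q+\tilde U\tilde V,\qquad\tilde P=\lambda^{-1}(P+\delta^i\tilde UV'),\qquad\tilde Q=\lambda^{-1}(Q+U'V).$$
Given the leading digits $U_{<i}$ and $V_{<j}$, the matrix $\tilde P$ is determined by the first input and $\tilde Q$ by the second.

The two inputs are strongly dependent, because $P+Q+UV$ is tiny. We remove this dependence by conditioning on two auxiliary variables, which appear only in the analysis. Let $N\in\mathbb R^{m\times m}$ be an independent Gaussian matrix of variance $1/m$, and put
$$Z=\tilde P-N,\qquad F=\begin{bmatrix}N&I&\tilde U\end{bmatrix},\qquad G=\begin{bmatrix}I\\ \tilde Q+Z\\ \tilde V\end{bmatrix}.$$
Then $M=FG$. With a further independent Gaussian matrix $W$ of variance one, define
$$\xi=\sqrt{m/2}\,(F^TF-GG^T)+W,\qquad\mathcal G=(U_{<i},V_{<j},Z,\xi,\Pi).$$

**Lemma 3.** *Conditionally on $\mathcal G$, the variables $x=(U_{\ge i},N)$ and $y=(V_{\ge j},Q)$ are independent.*

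*Proof.* Up to a constant, the joint density of the digits, $P$, $N$ and $Q$ is the product of the Gaussian densities of the digits, $P$ and $N$ with $\exp(-\frac m2\|M\|_F^2)$. Replacing the variable $P$ by $Z$ has constant Jacobian.

Now fix $(U_{<i},V_{<j},Z)$. Then $P=\lambda(Z+N)-\delta^i\tilde UV'$ and $F$ are functions of $x$, while $G$ is a function of $y$. Since $\|FG\|_F^2=\langle F^TF,GG^T\rangle$, the conditional density of $(x,y)$ has the form
$$f(x)\,g(y)\exp\!\left(-\tfrac m2\langle F^TF,GG^T\rangle\right).$$
The density of $\xi$ given $(x,y)$ is proportional to
$$\exp\!\left(-\tfrac12\big\|\xi-\sqrt{m/2}\,(F^TF-GG^T)\big\|_F^2\right).$$
Its only factor involving both $x$ and $y$ is $\exp(+\frac m2\langle F^TF,GG^T\rangle)$. This cancels the interaction, so $x$ and $y$ are independent once $\xi$ is also fixed.

Finally, the inputs that produce a given transcript form a product set. Conditioning on $\Pi$ therefore preserves independence. ∎

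The next lemma shows that, for some pair of digits, $\mathcal G$ contains only $O(m^2)$ information about them. This is small compared with their $md$ entries.

**Lemma 4.** *There is an absolute constant $C_1$, independent of $\kappa$, with the following property. If the protocol uses at most $m^2L$ bits, then for some $i+j=L$,*
$$\mathcal I(U_i;\mathcal G)+\mathcal I(V_j;\mathcal G)\le C_1m^2 .$$

*Proof.* We use the usual bound for a Gaussian channel. If $W'$ is Gaussian of variance $v$ and independent of $(S,T_1,T_2)$, then
$$\mathcal I(T_1;S+W'\mid T_2)\le\frac{\mathbb E\|S\|_F^2}{2v}. \tag{3}$$
By (2) and $d\ge m$, the spectral norms of $U,V,\tilde U,\tilde V,M,N$ have all fixed moments bounded by absolute constants. The same holds for $F$ and $G$, because $\tilde Q+Z=M-\tilde U\tilde V-N$.

Both $F$ and $G$ have rank at most $m$, so $\mathbb E\|F^TF-GG^T\|_F^2\le Cm$. By (3), observing $\xi$ after the other variables adds at most $Cm^2$ to any of the mutual informations below.

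Write $\mathbf U$ and $\mathbf V$ for the full lists of digits. The variable $\mathcal G$ is a function of $(\mathbf U,P,N,V_{<j},\Pi,\xi)$, and $V_j$ is independent of the first four of these. Also, $N$ is independent of the digits and the inputs. Hence
$$\mathcal I(V_j;\mathcal G)\le\mathcal I(V_j;\Pi\mid\mathbf U,P,V_{<j})+Cm^2. \tag{4}$$

Similarly, $\mathcal G$ is a function of $(\mathbf V,U_{<i},Q,\Pi,Z,\xi)$. Given the first four of these, $\tilde Q$ is known, so observing $Z$ is equivalent to observing $M-\tilde U\tilde V-N$. By (3), this adds at most $\frac m2\mathbb E\|M-\tilde U\tilde V\|_F^2\le Cm^2$. Since $U_i$ is independent of $(\mathbf V,U_{<i})$,
$$\mathcal I(U_i;\mathcal G)\le\mathcal I(U_i;Q,\Pi\mid\mathbf V,U_{<i})+Cm^2. \tag{5}$$

The entropy of $\Pi$ is at most $m^2L$. By the chain rule, the first terms on the right of (4) sum over $j$ to $\mathcal I(\mathbf V;\Pi\mid\mathbf U,P)\le m^2L$. Those in (5) sum over $i$ to
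$$\mathcal I(\mathbf U;Q,\Pi\mid\mathbf V)\le\mathcal I(\mathbf U;Q\mid\mathbf V)+m^2L\le Cm^2+m^2L,$$
where we applied (3) with the noise $-P$. Averaging over the $L+1$ pairs $(i,j)$ completes the proof. ∎

### 3.2. The variance that remains

**Lemma 5.** *Let $g$ be a standard Gaussian vector in $\mathbb R^D$, let $e$ be a square-integrable random vector, and let $\mathcal G$ be any random variable. The expected number of eigenvalues of $\operatorname{Cov}(g+e\mid\mathcal G)$ below $1/4$ is at most $32\,\mathcal I(g;\mathcal G)+16\,\mathbb E\|e\|^2$.*

*Proof.* Let $s_l$ be the eigenvalues of $\operatorname{Cov}(g\mid\mathcal G)$. Since Gaussians maximize entropy for a given covariance,
$$\mathcal I(g;\mathcal G)\ge\tfrac12\,\mathbb E\sum_l(s_l-1-\log s_l)\ge\tfrac12\,\mathbb E\sum_l(1-\sqrt{s_l})^2 .$$
The expected number of $s_l$ below $9/16$ is thus at most $32\,\mathcal I(g;\mathcal G)$. The expected number of eigenvalues of $\operatorname{Cov}(e\mid\mathcal G)$ above $1/16$ is at most $16\,\mathbb E\|e\|^2$.

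Along any unit vector orthogonal to both sets of eigenvectors, the conditional standard deviation of $g+e$ is at least $3/4-1/4=1/2$. The claim follows from the Courant–Fischer theorem. ∎

**Theorem 6.** *There are absolute constants $\kappa$ and $\eta>0$ such that the following holds for all $m,L\ge1$. If a randomized protocol exchanges at most $m^2L$ bits on the inputs (1) and outputs $\hat t$, then*
$$\mathbb E(\hat t-\operatorname{tr}M)^2\ge\frac1{32\kappa},\qquad\mathbb P\{|\hat t-\operatorname{tr}M|\le\eta\}<1-\eta .$$

*Proof.* For the first claim we may fix the shared randomness. Take $\kappa\ge128C_1$ and choose $(i,j)$ by Lemma 4. Put $D=md$, $u=\sqrt d\operatorname{vec}(\tilde U^T)$ and $v=\sqrt d\operatorname{vec}(\tilde V)$. Let $\Sigma_u$ and $\Sigma_v$ be their covariance matrices given $\mathcal G$. We have
$$\operatorname{tr}M=\operatorname{tr}N+\operatorname{tr}(\tilde Q+Z)+u^Tv/d .$$
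Given $\mathcal G$, this is a function of $x$, plus a function of $y$, plus $(u-\bar u)^T(v-\bar v)/d$, where bars denote conditional means. By Lemma 3, the last term is orthogonal to the first two, and its second moment is $\operatorname{tr}(\Sigma_u\Sigma_v)/d^2$. Hence
$$\operatorname{Var}(\operatorname{tr}M\mid\mathcal G)\ge\operatorname{tr}(\Sigma_u\Sigma_v)/d^2 .$$

Let $R_u$ and $R_v$ count the eigenvalues of $\Sigma_u$ and $\Sigma_v$ below $1/4$. The two matrices dominate $1/4$ times orthogonal projections of ranks $D-R_u$ and $D-R_v$. Therefore
$$\operatorname{tr}(\Sigma_u\Sigma_v)\ge(D-R_u-R_v)/16 .$$
Now $u=g+e$, where $g=\sqrt d\operatorname{vec}(U_i^T)$ and $\mathbb E\|e\|^2\le D\sum_{l\ge1}\delta^{2l}=D/255$. The same holds for $v$. Lemmas 4 and 5 give
$$\mathbb E(R_u+R_v)\le32C_1m^2+\tfrac{32}{255}D\le D/2 .$$
Since $\hat t$ is a function of $\mathcal G$, its mean squared error is at least $D/(32d^2)=1/(32\kappa)$.

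For the second claim, suppose that the probability is at least $1-\eta$. Clip both $\hat t$ and $\operatorname{tr}M$ to $[-\eta^{-1/4},\eta^{-1/4}]$. The clipped values have mean squared difference at most $\eta^2+4\eta^{1/2}$. Clipping changes the standard normal variable $\operatorname{tr}M$ by an amount that tends to zero in $L^2$ as $\eta\to0$. For a small enough absolute $\eta$, the clipped estimate contradicts the first claim. ∎

## 4. A few numerical ranks determine the trace

Let $\mathcal E$ be the event that $\|U\|,\|V\|,\|P\|,\|M\|\le3$. By (2), it fails with probability at most $Ce^{-cm}$. Neither machine can form $M$, but together they can make it appear in a Schur complement.

**Lemma 7.** *Let $S=S_0+E_1\otimes M+E_2\otimes M^T$, where $S_0,E_1,E_2$ are known to both machines and $E_1,E_2$ are $t\times t$ with norm at most one. Without communication, the machines can form a square matrix $A$ of order $2(2\kappa+1)tm$, split by rows, such that $|\det A|=|\det(\lambda S)|$. On $\mathcal E$,*
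$$K^{-1}\sigma_l(I\oplus\lambda S)\le\sigma_l(A)\le K\,\sigma_l(I\oplus\lambda S)\qquad\text{for all }l,$$
*where $K\ge1$ is an absolute constant.*

*Proof.* Put
$$\mathcal U=\begin{bmatrix}E_1\otimes U&E_2\otimes V^T\end{bmatrix},\qquad\mathcal V=\begin{bmatrix}I_t\otimes V\\I_t\otimes U^T\end{bmatrix},$$
and $R=\lambda S_0+E_1\otimes(P+Q)+E_2\otimes(P+Q)^T$. By (1), $R+\mathcal U\mathcal V=\lambda S$. Hence
$$B:=\begin{bmatrix}I&\mathcal V\\-\mathcal U&R\end{bmatrix}=\begin{bmatrix}I&0\\-\mathcal U&I\end{bmatrix}\begin{bmatrix}I&0\\0&\lambda S\end{bmatrix}\begin{bmatrix}I&\mathcal V\\0&I\end{bmatrix}.$$
Write $B=B_1+B_2$, where $B_1$ collects the terms involving $U$ and $P$. The first machine knows $B_1$ and the second knows $B_2$. Take
$$A=\begin{bmatrix}B_1&I\\B_2&-I\end{bmatrix}=\begin{bmatrix}I&0\\-I&I\end{bmatrix}\begin{bmatrix}0&I\\B&0\end{bmatrix}\begin{bmatrix}I&0\\B_1&I\end{bmatrix}. \tag{6}$$
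All four triangular factors have determinant one. On $\mathcal E$, they and their inverses have norms bounded by an absolute constant. ∎

### 4.1. Opening a gap

We next turn the negative eigenvalues of a symmetric matrix into singular values that lie well below all the others.

**Lemma 8.** *Let $0<\gamma\le1$, $0<\theta\le1/11$ and $\nu=\gamma\theta$. There is an integer $q\le1+\log(1/\theta)\log(10/(\gamma\theta^2))$ with the following property. For each order of $T$ there is a fixed matrix $S_0$ such that, whenever $T$ is real symmetric with eigenvalues of modulus in $[\gamma,10]$, the matrix*
$$S(T)=S_0+(I_{2q}\oplus0)\otimes T$$
*has one singular value at most $16\theta\nu^2$ for each negative eigenvalue of $T$. All its other singular values lie in $[\nu^2/4,\;12+10/\theta]$. Here $I_{2q}\oplus0$ has order $2q+1$.*

*Proof.* Let $\tau=1/\log(1/\theta)$. Let $p_1,\dots,p_q$ be the numbers $e^{l\tau}$, $l\in\mathbb Z$, that lie in $[\gamma\theta,10/\theta]$. Put $w_l=2\tau p_l/\pi$ and
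$$\varrho(h)=\sum_{l=1}^q\frac{w_lh}{h^2+p_l^2}.$$
For $h>0$, Poisson summation shows that the corresponding sum over all $l\in\mathbb Z$ equals
$$\frac\tau\pi\sum_{l\in\mathbb Z}\operatorname{sech}(l\tau-\log h)=1+2\sum_{k\ge1}\operatorname{sech}(\pi^2k/\tau)\cos(2\pi k\log h/\tau).$$
This is within $\theta$ of $1$. For $\gamma\le h\le10$, each of the two omitted tails is at most $(2\tau/\pi)\theta/(1-e^{-\tau})\le1.1\theta$. Since $\varrho$ is odd,
$$|\varrho(h)-\operatorname{sign}h|\le4\theta\qquad(\gamma\le|h|\le10). \tag{7}$$
The same geometric series gives $\sum_lw_l\le11/\theta\le\theta^{-2}$.

Let $\mathcal D$ be block diagonal with blocks $\left[\begin{smallmatrix}T&-p_lI\\p_lI&T\end{smallmatrix}\right]$. Let $\mathcal W$ be the block column formed from the matrices $\sqrt{w_l}\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Define
$$S(T)=\begin{bmatrix}\mathcal D&-\nu\mathcal W\\ \nu\mathcal W^T&\nu^2I\end{bmatrix}.$$
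We have $\sigma_{\min}(\mathcal D)\ge\gamma$, $\|\mathcal D\|\le10+10/\theta$ and $\|\nu\mathcal W\|\le\gamma$. This gives the upper bound on $\|S(T)\|$.

Block elimination reduces $S(T)$ to $\mathcal D\oplus\nu^2(I+\varrho(T))$. The two elimination matrices and their inverses have norm at most two, so the singular values change by a factor of at most four. The claim now follows from (7). ∎

### 4.2. From eigenvalue counts to the trace

Let $H=\frac12(M+M^T)+\frac{\mathrm i}2(M-M^T)$. This matrix belongs to the Gaussian unitary ensemble (GUE), with $\mathbb E|H_{kl}|^2=1/m$. It satisfies $\operatorname{tr}H=\operatorname{tr}M$, and $\|H\|\le\sqrt2\|M\|<5$ on $\mathcal E$. Its real form
$$\hat H=E\otimes M+E^T\otimes M^T,\qquad E=\tfrac12\begin{bmatrix}1&-1\\1&1\end{bmatrix},$$
is symmetric and has the same eigenvalues, each repeated twice.

Let $\Phi_m$ be the empirical distribution function of the eigenvalues of $H$. Let $\Phi$ be the distribution function of the semicircle law on $[-2,2]$. We use the following bound on their Wasserstein distance.

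**Theorem 9** (Dallaporta [20]). *For the GUE with this normalization and $m\ge2$,*
$$\mathbb E\int_0^1\big(\Phi_m^{-1}(y)-\Phi^{-1}(y)\big)^2dy\le\frac{C\log m}{m^2}.$$

**Lemma 10.** *Let $x_1,\dots,x_J$ be independent and uniform on $[-5,5]$, and let*
$$\hat t=\frac{10m}J\sum_{l=1}^J\big(\Phi(x_l)-\Phi_m(x_l)\big).$$
*Then $\mathbb E[(\hat t-\operatorname{tr}M)^2\mathbf 1_{\mathcal E}]\le C(\log m)/J$ for $m\ge2$.*

*Proof.* On $\mathcal E$ we have $\operatorname{tr}M=m\int_{-5}^5(\Phi-\Phi_m)\,dx$. Given the inputs, $\hat t$ is therefore unbiased, with variance at most $(10m^2/J)\int(\Phi-\Phi_m)^2dx$.

Let $\mathcal R$ be the region between the graphs of $\Phi$ and $\Phi_m$. Since $\Phi$ is $(1/\pi)$-Lipschitz,
$$\int(\Phi-\Phi_m)^2dx=2\iint_{\mathcal R}|y-\Phi(x)|\le\frac2\pi\iint_{\mathcal R}|x-\Phi^{-1}(y)|=\frac1\pi\int_0^1(\Phi_m^{-1}-\Phi^{-1})^2dy .$$
Now apply Theorem 9. ∎

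### 4.3. The lower bound for numerical rank

**Theorem 11.** *Let $r$ exceed an absolute constant, let $2\le\Gamma\le r^{10}$, and let $0<\epsilon\le(r\Gamma)^{-12}$. Put $b=\lceil2\log_2(1/\epsilon)\rceil$. Suppose that a randomized protocol finds $\operatorname{rank}_\epsilon(A)$ for all $r\times r$, $b$-bit, $(r,\epsilon,\Gamma)$-separated matrices $A$ split by rows. Then it exchanges at least*
$$\frac{c\,r^2\log(1/\epsilon)}{(\log\Gamma)^2(\log r)^3\log\log r}$$
*bits.*

*Proof.* Apply Lemma 8 with $\gamma=r^{-2}$ and $\theta=1/(256K^2\Gamma^2)$. Put
$$t=4q+2=O(\log\Gamma\log r),\qquad m=\left\lfloor\frac{r-1}{2(2\kappa+1)t}\right\rfloor .$$
Let $L$ be the largest integer such that $\lambda=16^{-L}\ge16K^2\Gamma\epsilon/\nu^2$. Since $\Gamma/\nu^2\le C(r\Gamma)^5\le C\epsilon^{-5/12}$, we have $\lambda\le\sqrt\epsilon$ for large $r$. Thus $L\ge\frac18\log_2(1/\epsilon)$. We use the protocol to estimate $\operatorname{tr}M$ from the inputs (1).

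*One rank gives one eigenvalue count.* Fix $x\in[-5,5]$. Suppose that $\mathcal E$ holds and that no eigenvalue of $H$ is within $\gamma$ of $x$. The matrix $S=S(\hat H-xI)$ has the form required in Lemma 7, and $\lambda\|S\|\le1$ for large $r$. Let $A_x$ be the matrix from that lemma. Its order $n_0$ is at most $r-1$.

By Lemmas 7 and 8, $A_x$ has $2m\Phi_m(x)$ singular values at most $16K\theta\lambda\nu^2$. Its other singular values lie in $[\lambda\nu^2/(4K),K]$. Multiply $A_x$ by
$$\rho=\frac{8K\Gamma\epsilon}{\lambda\nu^2}\le\frac1{2K}.$$
The small singular values are now at most $\epsilon/(2\Gamma)$, and the others lie in $[2\Gamma\epsilon,1/2]$.

Each machine rounds its rows to $b$ bits. This moves every singular value by at most $r2^{-b}\le\epsilon/(2\Gamma)$. The machines then append a diagonal entry equal to one and pad with zeros to order $r$. The result is $(r,\epsilon,\Gamma)$-separated, and its $\epsilon$-rank is $1+n_0-2m\Phi_m(x)$. (If the assumptions above fail, the machines clip their entries to $[-1,1]$ and proceed anyway.)

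*A few counts give the trace.* Draw $J=\lceil C\log r\rceil$ points $x_l$ as in Lemma 10, using shared randomness. Each is within $\gamma$ of an eigenvalue of $H$ with probability at most $\gamma m/5\le1/r$. For each point, run the protocol $O(\log J)$ times and take the most frequent answer. For large $r$, with probability at least $1-\eta/2$, the event $\mathcal E$ holds and all the values $\Phi_m(x_l)$ are found correctly.

If the constant in $J$ is large enough, Lemma 10 and Markov's inequality show that the resulting estimate is within $\eta$ of $\operatorname{tr}M$ with probability at least $1-\eta$. By Theorem 6, the $O(\log r\log\log r)$ runs together cost more than $m^2L$ bits. Substituting the values of $m$ and $L$ proves the theorem. ∎

Padding with zeros extends Theorem 11 to matrices of any larger size. It also gives a bound for streams.

**Corollary 12.** *Let $r$ be large and $\epsilon\le(20r)^{-12}$. Suppose that a randomized algorithm makes $p$ passes over the rows, uses $s$ bits of memory, and finds the $\epsilon$-rank of every $(r,\epsilon,20)$-separated matrix with probability at least $2/3$. Then $ps=\Omega(r^2\log(1/\epsilon)/\log^4r)$.*

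*Proof.* Two machines simulate the algorithm by exchanging its memory at most $2p$ times and then announcing the answer. ∎

## 5. A nearly matching rank estimation scheme

Algorithm 1 is the estimator of [1] with Gaussian embeddings and explicit rounding. The method is not new. We include its analysis so that the upper and lower bounds concern the same class of matrices.

> **Algorithm 1: Rank estimation from a rounded sketch.**
> **Result:** Given $A=A_1+A_2$ with $\|A\|=1$, a tolerance $\epsilon$ and a bound $r$, the scheme estimates $\operatorname{rank}_\epsilon(A)$.
>
> 1. Set $p=100r$. Draw shared Gaussian matrices $X$ and $Y$ of variance $1/p$, with $p$ columns and $p$ rows respectively.
> 2. The first machine rounds the entries of $YA_1X$ to $\lceil\log_2(10p/\epsilon)\rceil$ binary places and sends them modulo 8.
> 3. The second machine adds $YA_2X$ and reduces the entries modulo 8 into $[-4,4)$.
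> 4. It announces the number of singular values of the result that exceed $\epsilon$.

**Proposition 13.** *Algorithm 1 uses $O(r^2\log(r/\epsilon))$ bits. If $A$ is $(r,\epsilon,20)$-separated, it returns $\operatorname{rank}_\epsilon(A)$ with probability at least $0.85$.*

*Proof.* The bit count is immediate. Write $A=A_{(k)}+T$, where $k=\operatorname{rank}_\epsilon(A)$ and $A_{(k)}$ is the truncated SVD. Apply (2) with $s=3$ to the leading left and right singular subspaces. Except with probability $4e^{-9/2}$,
$$\sigma_k(YA_{(k)}X)\ge0.6^2\cdot20\epsilon,\qquad\|YA_{(k)}X\|\le1.4^2 .$$

For a fixed matrix $B$ we have $\mathbb E\|BX\|\le\|B\|+\|B\|_F/\sqrt p$ [21, Prop. 10.1], and $\mathbb E\|BX\|_F^2=\|B\|_F^2$. Applying these on both sides gives
$$\mathbb E\|YTX\|\le\|T\|+2\|T\|_F/\sqrt p\le0.06\epsilon .$$
Thus $\|YTX\|\le0.6\epsilon$ with probability at least $0.9$.

Rounding adds an error of norm at most $0.1\epsilon$. All entries of the rounded sum then have modulus below three, so step 3 recovers it exactly. Its $k$th singular value is at least $6.5\epsilon$, and the next is at most $0.7\epsilon$. ∎

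For $\epsilon\le(20r)^{-12}$, the cost of finding the $\epsilon$-rank of $(r,\epsilon,20)$-separated matrices is therefore $r^2\log(1/\epsilon)$, up to a factor $O(\log^4r)$.

## 6. Determinants and the smallest singular value

The logarithmic losses in Theorem 11 come from opening a gap and from sampling eigenvalue counts. Neither step is needed for the determinant.

**Theorem 14.** *Let $n$ exceed an absolute constant and let $b\ge5\log_2n$. Approximating $|\det A|$ within a factor two, for nonsingular $n\times n$ $b$-bit matrices split by rows, has randomized communication complexity $\Theta(n^2b)$.*

*Proof.* Sending one input gives the upper bound. For the lower bound, let $L=\lfloor b/8\rfloor$. Apply Lemma 7 to $S=I_t\otimes(I+\zeta M)$, with $m=\lfloor n/(2(2\kappa+1)t)\rfloor$. The absolute constants $\zeta\le1/6$ and $t$ are chosen below.

Divide the resulting matrix by $K$, round it to $b$ bits, and pad it with an identity block. On $\mathcal E$, its smallest singular value before rounding is at least $\lambda/(2K^2)$. Rounding therefore changes the determinant by a factor $1+O(n^22^{-b/2})=1+o(1)$.

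Take the median of $O(1)$ runs of the protocol, remove the known factors, and take the $t$th root. With probability at least $1-\eta/2$, this gives a number $z$ within a factor $4^{1/t}$ of $|\det(I+\zeta M)|$.

Expand $\det(I+\zeta M)=1+\zeta\operatorname{tr}M+R$. The coefficient of $\zeta^k$ is a signed sum of $\binom mk k!\le m^k$ distinct multilinear monomials in the entries of $M$. All these monomials are orthogonal, and those of degree $k$ have second moment $m^{-k}$. Hence $\mathbb ER^2\le\sum_{k\ge2}\zeta^{2k}\le2\zeta^4$.

Put $a=\sqrt{6/\eta}$. With probability at least $1-\eta/2$, we have $|\operatorname{tr}M|\le a$ and $|R|\le a\zeta^2$. For small $\zeta$, the determinant then lies in $[1/2,2]$, and
$$\left|\frac{z-1}\zeta-\operatorname{tr}M\right|\le a\zeta+\frac{2(4^{1/t}-1)}\zeta .$$
Choose $\zeta$ and then $t$ so that the right side is at most $\eta$. By Theorem 6, the $O(1)$ runs cost more than $m^2L=\Omega(n^2b)$ bits. ∎

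Nearly the same bound holds for two questions with one-bit answers. The proof is in the appendix.

**Corollary 15.** *Let $n$ be large, let $b\ge C\log n$ for a sufficiently large absolute constant $C$, and put $\epsilon=2^{-b/2}$. For $n\times n$ $b$-bit matrices split by rows, each of the following tasks requires $\Omega(n^2b/\log^7n)$ bits:*

*(a) distinguishing $\sigma_{\min}(A)\ge10\epsilon$ from $\sigma_{\min}(A)\le\epsilon/10$;*

*(b) finding the sign of $\det A$ when $A$ is nonsingular.*

## 7. Discussion

We close with the limits of these results.

The bounds for numerical rank differ by a power of $\log r$. Theorem 14 suggests that the true cost is $\Theta(r^2\log(1/\epsilon))$, but we have not proved this. Our reduction also needs the tolerance to be polynomially small in $r$, and the constants are far from optimized.

Theorem 11 concerns the exact value of the numerical rank. It extends to additive error $\Delta$ by replacing $A$ with $I_{2\Delta+1}\otimes A$. The bound then holds with $\lfloor r/(2\Delta+1)\rfloor$ in place of $r$, provided that this number satisfies the hypotheses. This gives nothing for estimates within a constant factor. Over finite fields such estimates are as hard as the exact rank [12], and our argument does not decide whether the same is true here.

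## Appendix A. Additional proofs

### A.1. Proof of Corollary 15

We use the following bound [22]: a $j\times j$ Gaussian matrix $W$ of variance one satisfies
$$\mathbb P\{\sigma_{\min}(W)\le s\}\le2.35\sqrt j\,s. \tag{8}$$

Let $r=\lfloor n/2\rfloor$ and $\Gamma=r^{10}$. The hypotheses of Theorem 11 hold if $C$ is large. Let $A$ be an input as in that theorem, with $\epsilon$-rank $k$. Draw shared independent Haar orthogonal matrices $O_1,O_2$, and let $B_j$ be the leading $j\times j$ block of $O_1AO_2$. Each machine knows one summand of $B_j$.

A $j\times j$ corner of a Haar matrix of order $r$ is distributed as $W_1(W^TW)^{-1/2}$, where $W$ is an $r\times j$ Gaussian matrix with top square block $W_1$. By (2) and (8), its smallest singular value is at least $r^{-3}$, except with probability $O(r^{-2})$. Apply this to the leading singular subspaces, first on the left and then on the right. With probability $1-O(1/r)$,
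$$\sigma_{\min}(B_j)\ge r^{-6}\sigma_j(A)\ge r^4\epsilon\qquad\text{for all }j\le k.$$
For $j>k$, interlacing then gives $\sigma_k(B_j)\ge r^4\epsilon$ and $\sigma_{k+1}(B_j)\le r^{-10}\epsilon$.

To query a matrix held as a sum, the machines use the row form (6), divide by four, round to $b$ bits, and pad with an identity block. Up to a rounding error of $n\epsilon^2$, this changes small singular values only by constant factors. It multiplies the sign of the determinant by a known sign, provided that the rounding error is below the smallest singular value.

*(a)* One query to $B_j$ decides whether $j\le k$.

*(b)* Query the sign of $\det(B_j+\epsilon W)$, where $W$ is a fresh shared Gaussian matrix of variance one. By (2) we may assume $\|W\|\le3\sqrt r$. If $j\le k$, the sign is always that of $\det B_j$.

If $j>k$, write $B_j=\Sigma_1\oplus\Sigma_2$ in its singular bases, with $\Sigma_1$ of order $k$. The Schur complement of the leading block of $B_j+\epsilon W$ is
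$$\epsilon W_{22}+\Sigma_2-\epsilon^2W_{21}(\Sigma_1+\epsilon W_{11})^{-1}W_{12}=\epsilon\big(W_{22}+O(r^{-3})\big).$$
By (8), $\sigma_{\min}(W_{22})\ge r^{-2}$ except with probability $O(r^{-3/2})$. In that case the queried sign is a fixed sign times $\operatorname{sign}\det W_{22}$, which is a fair coin.

In both cases $\sigma_{\min}(B_j+\epsilon W)\ge c\epsilon r^{-2}$, so rounding preserves the sign. Checking whether $O(\log\log r)$ independent signs all agree therefore decides whether $j\le k$, with error at most $c/\log r$.

For either task, binary search with amplified queries finds $k$ using $O(\log r\,(\log\log r)^2)$ runs of the protocol. Theorem 11 with $\Gamma=r^{10}$ gives the stated bound. ∎
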